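\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Near-Linear-in-Dimension Lower Bounds for Deterministic Decentralized and Parallel Saddle Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Linear Lower Bounds for Deterministic Algorithms}
\institute{}
\maketitle

\begin{abstract}
Smooth strongly-convex-strongly-concave problems with condition number $\kappa$ are known to need $\Omega(\chi\kappa\log(1/\varepsilon))$ communication rounds over time-varying networks with condition number $\chi$. That bound concerns linear-span algorithms in large dimension. We consider arbitrary deterministic algorithms in dimension $d$, with unlimited messages and $Q$ adaptive oracle calls per device in each round. Put $\Lambda=\ln(2d\chi Q)$. For $d\ge384\Lambda$, $\kappa\ge2$ and every relative accuracy $\varepsilon$ below an absolute constant, we prove the lower bound $\Omega(\chi\min\{\kappa,d/\Lambda\}\log(1/\varepsilon))$. Classical methods with $Q=1$ match it up to logarithmic factors. The construction also applies to convex minimization. For deterministic parallel algorithms with polynomially many queries per round, it raises the depth lower bound from about $\sqrt d$ to $d/\log d$, and for $Q\ge d$ and $\varepsilon\le d^{-4}$ it gives the bound conjectured by Nemirovski in 1994.
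\end{abstract}

\section{Introduction}

Large optimization problems are often shared between devices for which communication is much more expensive than computation. We study the saddle point problem
\begin{equation}\label{SPP}
\min_{x\in\R^d}\max_{y\in\R^d} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y).
\end{equation}
Device $m$ has an oracle for $f_m$ and talks to its neighbors in a graph that may change after every round. Beznosikov, Rogozin, Kovalev and Gasnikov \cite{BRKG} showed that about $\chi L/\mu$ rounds are necessary and sufficient for $L$-smooth, $\mu$-strongly-convex-strongly-concave functions, where $\chi$ is the condition number of the network.

Their lower bound allows much local work, but only inside the span of the vectors seen so far, and it needs a dimension that grows with the number of rounds. A device with spare computing time need not stay in this span. With $\mathrm{poly}(d)$ oracle calls it can probe every direction, estimate Hessians and explore its function at many scales. It is natural to ask whether this saves communication.

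Even on a complete graph, this is a form of Nemirovski's question \cite{Nem94} on the power of parallel queries in convex optimization. Cutting-plane methods use about $d$ rounds, while the lower bounds that allow polynomially many queries stop at about $\sqrt d$ rounds \cite{BJLLS}. We close this gap, up to logarithmic factors, for deterministic algorithms.

\subsection{Our contribution}

Let $Q$ be the number of oracle calls per device per round, and put
\[
\kappa=L/\mu,\qquad \Lambda=\ln(2d\chi Q).
\]
The lower bounds below are for deterministic algorithms and require $d$ to exceed a constant multiple of $\Lambda$.

\textit{Lower bounds for saddle point problems.} For $\kappa\ge2$ and small relative accuracy $\varepsilon$, every algorithm needs $\Omega(\chi\min\{\kappa,d/\Lambda\}\log(1/\varepsilon))$ rounds (Theorem~\ref{th:main}). Hence the bound of \cite{BRKG} holds without the span assumption as soon as $d\gtrsim\kappa\Lambda$, and the dimension need not grow with the accuracy. We also cover convex-concave problems and constant networks.

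\textit{Lower bounds for minimization.} The same result holds for minimization, with $\sqrt\kappa$ in place of $\kappa$, when $\kappa\ge8$ (Theorem~\ref{th:min}). It implies that parallel Lipschitz convex optimization takes $\Omega(d\ln(1/\varepsilon)/\ln(2dQ))$ rounds for $\varepsilon\le d^{-4}$. A separate short construction shows that, on the Euclidean ball, the subgradient method remains optimal up to depth of order $d/\ln(2dQ)$ (Theorem~\ref{th:lip}). Together with \cite{BJLLS}, this separates deterministic from randomized parallel convex optimization by a polynomial factor.

\textit{Near-optimality.} The better of the extra step method and the center of gravity method meets Theorem~\ref{th:main} up to logarithmic factors (Theorem~\ref{th:up}). Both methods are classical. Table~\ref{tab} collects the bounds.

\subsection{Related works}

\textit{Decentralized problems.} Lower bounds obtained by dividing a hard function between distant devices go back to \cite{AS,Scaman}. For saddle point problems they were proved in \cite{BSG} for constant networks and in \cite{BRKG} for time-varying ones. Optimal methods for variational inequalities are given in \cite{KVI}. These lower bounds restrict the algorithm by span-type conditions. The usual rotation argument \cite{NY} removes such conditions for deterministic algorithms when $d$ exceeds the total number of oracle calls, which excludes the case $Q\ge d$. We use the moving star of \cite{KGGR} and the path of \cite{Scaman} as networks. The construction of the functions is the new part.

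\textit{Parallel optimization.} Nemirovski \cite{Nem94} proved that deterministic algorithms on the cube need $\Omega((d/\ln(dQ))^{1/3}\ln(1/\varepsilon))$ rounds. He conjectured the bound $\Omega((d/\ln Q)\ln(1/\varepsilon))$; see the discussion in \cite{DG}. Randomized algorithms and other geometries are treated in \cite{BS,DG,WWSMS}. Bubeck et al.\ \cite{BJLLS} reached depth $\tilde\Omega(\sqrt d)$ with a ``wall'' function that makes distant queries uninformative. For monotone operators, a recent depth bound \cite{NDDG} uses dimension quadratic in the depth. Unlike ours, the bounds of \cite{BS,BJLLS,DG,NDDG,WWSMS} apply to randomized algorithms.

\textit{Techniques.} Our walls are enforced only at finitely many points, which depend on the algorithm. This idea is related to the lower bounds for deterministic volume computation \cite{BF,Elekes}. We also use Minty's parametrization \cite{Minty}, the interpolation inequality for functions with Lipschitz gradient \cite{THG,Wells}, and an exponential potential of the kind used in balancing games \cite{Spencer}.

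\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccc}
\hline
&\textbf{span, large $d$ \cite{BRKG}}&\textbf{deterministic, $d\ge384\Lambda$}\\\hline
&\multicolumn{2}{c}{\tt lower}\\\hline
{\tt sc}&$\Omega\big(\chi\kappa\ln\frac{R^2}\varepsilon\big)$&$\Omega\big(\chi\min\{\kappa,\frac d\Lambda\}\ln\frac{R^2}\varepsilon\big)$\\
{\tt c}&$\Omega\big(\chi\frac{LR^2}\varepsilon\big)$&$\Omega\big(\chi\min\{\frac{LR^2}\varepsilon,\frac d\Lambda\}\big)$\\\hline
&\multicolumn{2}{c}{\tt upper}\\\hline
{\tt sc}&$\tilde{\mathcal O}(\chi\kappa)$&$\mathcal O\big(\chi\ln M\cdot\min\{\kappa,d\}\ln\frac{\kappa R^2}\varepsilon\big)$\\\hline
\end{tabular}
\vspace{2mm}
\caption{Communication rounds over time-varying networks for small $\varepsilon$. In the strongly-convex-strongly-concave case ({\tt sc}), $\kappa\ge2$, $R$ bounds the norm of the solution and $\varepsilon$ is the squared distance to it. In the convex-concave case ({\tt c}), $\varepsilon$ is the gap over balls of radius $R$.}\label{tab}
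\end{table}

\section{Preliminaries}

Norms are Euclidean unless marked otherwise. We write $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$.

\smallskip\noindent\textbf{Problem setting.}

\textit{Assumption 1.} Each $f_m$ is $L$-smooth: $\|F_m(z)-F_m(z')\|\le L\|z-z'\|$.

\textit{Assumption 2.} Each $f_m$ is $\mu$-strongly-convex-strongly-concave: $\ip{F_m(z)-F_m(z')}{z-z'}\ge\mu\|z-z'\|^2$, where $\mu>0$.

\textit{Assumption 3.} The solution $z^*$ satisfies $\|z^*\|\le R$.

\smallskip\noindent\textbf{Network setting.} Round $t$ uses a connected undirected graph $\mathcal G(t)$ on the $M\ge2$ devices.

\textit{Assumption 4.} For each $t$ there is a symmetric positive semi-definite matrix $W(t)$ whose kernel consists of the constant vectors and whose non-zero off-diagonal entries correspond to edges of $\mathcal G(t)$. The ratio of its largest eigenvalue to its smallest positive eigenvalue is at most $\chi$.

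\smallskip We need one probabilistic fact. If $e$ is uniform on the unit sphere of a $k$-dimensional subspace, then for every vector $v$
\begin{equation}\label{eq:mgf}
\mathbb E\exp\ip ev\le\exp\big(\|v\|^2/(2k)\big).
\end{equation}
Indeed, the odd moments of a coordinate of $e$ in that subspace vanish, and its moment of order $2p$ is $(2p-1)!!/(k(k+2)\cdots(k+2p-2))\le(2p-1)!!/k^p$.

\section{Main part}

We state the lower bounds first and the matching algorithm second. The proofs of the theorems are in the appendices.

\subsection{Lower bounds}

\begin{definition}\label{def}
A deterministic algorithm with budget $Q\ge1$ works in rounds, each consisting of local computation followed by communication.

$\bullet$ \textbf{Local computation:} Device $m$ obtains the value and gradient of $f_m$ at up to $Q$ points. Each point is an arbitrary (Borel) function of everything the device has seen, including earlier answers in the same round.

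$\bullet$ \textbf{Communication:} All devices simultaneously send their entire memory to their current neighbors.

$\bullet$ \textbf{Output:} After $K$ rounds, $z^K$ is an arbitrary (Borel) function of the memories of all devices.

The algorithm may know all parameters and the whole sequence of graphs.
\end{definition}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ such that for every $\chi\ge1$ there is a time-varying network satisfying Assumption 4, with $M\le\max\{3,\chi\}$, that has the following property. Let $L\ge2\mu>0$, $R>0$, $K\ge1$ and $d\ge384\Lambda$. For every algorithm satisfying Definition~\ref{def} there are local functions satisfying Assumptions 1--3 on which
\begin{equation}\label{eq:main}
\|z^K-z^*\|^2\ge c_0R^2\exp\left(-C_0\Big(\frac\mu L+\frac\Lambda d\Big)\frac K\chi\right).
\end{equation}
There is also a constant network satisfying Assumption 4 for which \eqref{eq:main} holds with $K/\sqrt\chi$ in place of $K/\chi$.
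\end{theorem}

The idea is as follows. Two groups of devices each hold an unknown function, and the gradient of either function at the solution tells the other group where to look. While one group makes its queries, we answer with a function that imitates a linear one as far as the earlier answers permit. We show that each answer restricts the solution no more than the earlier answers and two samples of the linear function do. Hence adaptive queries cannot amplify old restrictions. Finally, shrinking the uncertainty about the solution by a factor $1-\mathcal O(\mu/L+\Lambda/d)$ is enough to avoid all the samples.

\begin{corollary}\label{cor:sc}
In the setting of Theorem~\ref{th:main}, let $\varepsilon/R^2$ be below an absolute constant. To guarantee $\|z^K-z^*\|^2\le\varepsilon$ over time-varying networks, an algorithm needs
\[
\Omega\left(\chi\min\Big\{\frac L\mu,\frac d\Lambda\Big\}\ln\frac{R^2}\varepsilon\right)\quad\text{communication rounds.}
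\]
\end{corollary}

The convex-concave case follows as well. Restrict $x$ and $y$ to the balls of radius $R$ around the origin, and let $\mathrm{gap}(z)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$ over these balls. For $\chi\le K\le\chi d/\Lambda$, apply Theorem~\ref{th:main} with $\mu=L\chi/(2K)$. The point $z^*$ is feasible and the exponent in \eqref{eq:main} is bounded, so
\[
\mathrm{gap}(z^K)\ge f(x^K,y^*)-f(x^*,y^K)\ge\frac\mu2\|z^K-z^*\|^2=\Omega\Big(\frac{LR^2\chi}K\Big).
\]

Next we turn to the problem $\min_{x\in\R^d}\frac1M\sum_mf_m(x)$.

\begin{theorem}\label{th:min}
Let $L\ge8\mu$. Theorem~\ref{th:main} remains true for minimization with $L$-smooth, $\mu$-strongly convex local functions, with $\sqrt{\mu/L}$ in place of $\mu/L$ in \eqref{eq:main}.
\end{theorem}

A \emph{$Q$-parallel algorithm} queries the value and a subgradient of $f$ itself at $Q$ points at once in every round. For $\chi=1$ our network is a triangle. Its three devices can simulate such an algorithm round by round, by querying the same points and exchanging the answers. So Theorems~\ref{th:main} and~\ref{th:min} with $\chi=1$ apply to deterministic $Q$-parallel algorithms.

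\begin{corollary}\label{cor:nem}
Let $d\ge384\ln(2dQ)$ be sufficiently large, and let $\varepsilon\le d^{-4}$. Suppose a deterministic $Q$-parallel algorithm minimizes to within $\varepsilon$ every convex function on $[-1,1]^d$ that is $1$-Lipschitz in $\|\cdot\|_\infty$. Then it needs
\[
\Omega\left(\frac d{\ln(2dQ)}\ln\frac1\varepsilon\right)\quad\text{rounds.}
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:min} with $\chi=R=1$, $L=1/(2d)$ and $\mu=L/d^2$. The minimizer lies in the cube, and on the cube $\|\nabla f\|_1\le\sqrt d\,L(\sqrt d+1)\le1$. By strong convexity, the error in value is at least $\frac{c_0}{4d^3}\exp(-2C_0\Lambda K/d)$. Finally, $\ln\frac{c_0}{4d^3\varepsilon}\ge\frac15\ln\frac1\varepsilon$ for large $d$.\qed
\end{proof}

For $Q\ge d$ this is the order conjectured in \cite{Nem94}. On the Euclidean ball we can also treat low accuracy.

\begin{theorem}\label{th:lip}
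Let $K+1\le d/(48\ln(2dQ))$, and let the oracle return the value and the subgradient of least norm. For every deterministic $Q$-parallel algorithm with $K$ rounds there is a $1$-Lipschitz convex function $f$ on $\R^d$ such that
\[
f(x^K)-\min_{\|x\|\le1}f(x)\ge\frac1{4\sqrt{K+1}}.
\]
\end{theorem}

Thus for $\varepsilon=d^{-1/2}$ and $Q=\mathrm{poly}(d)$, deterministic algorithms need $\Omega(d/\ln d)$ rounds. The randomized algorithm of \cite{BJLLS} solves the same problem in $\tilde{\mathcal O}(d^{1/3}\varepsilon^{-2/3})=\tilde{\mathcal O}(d^{2/3})$ rounds of polynomially many queries. In particular, Theorem~\ref{th:lip} cannot be extended to randomized algorithms.

\subsection{Near-optimal algorithm}

To evaluate $F$ at a common point, each device makes one oracle call. The answers, tagged by device, are then forwarded for $H=\lfloor\chi\ln M\rfloor+1$ rounds. With this subroutine all devices run one of two methods.

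$\bullet$ If $\kappa\le d$, they run the extra step method \cite{Korp} from $z_0=0$ with $\gamma=1/(4L)$:
\[
z_{k+1/2}=z_k-\gamma F(z_k),\qquad z_{k+1}=z_k-\gamma F(z_{k+1/2}).
\]

$\bullet$ If $\kappa>d$, they run the center of gravity method \cite{NY}. Here $P_0=\{z:\|z\|\le2R\}$, the point $z_k$ is the centroid of $P_k$, and $P_{k+1}=\{z\in P_k:\ip{F(z_k)}{z-z_k}\le0\}$. The output is the iterate with the smallest $\|F(z_k)\|$.

\begin{theorem}\label{th:up}
Under Assumptions 1--4 and for $\varepsilon\le R^2/2$, this algorithm has budget $Q=1$ and finds a point with $\|z-z^*\|^2\le\varepsilon$ in
\[
\mathcal O\left(\chi\ln M\cdot\min\{\kappa,d\}\ln\frac{\kappa R^2}\varepsilon\right)\quad\text{communication rounds.}
\]
\end{theorem}

Compare this with Corollary~\ref{cor:sc}. In the worst case, raising the budget of a deterministic algorithm from one call to polynomially many calls saves at most logarithmic factors in communication.

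\section{Conclusion}

For deterministic algorithms with a polynomial budget of oracle calls, we have determined the round complexity of smooth strongly-convex-strongly-concave problems up to logarithmic factors. It is $\chi\min\{L/\mu,d\}$ over time-varying networks. The lower bound extends to constant networks, to minimization and to parallel optimization.

Our arguments do not cover randomized algorithms, because the hard functions depend on the queries. Corollary~\ref{cor:nem} gives Nemirovski's conjectured bound only at high accuracy, and constant accuracy on the cube is not settled here. The exact logarithmic factors between Theorems~\ref{th:main} and~\ref{th:up} also remain to be found.

\appendix

\section{An extension lemma}

Let $\mathcal H$ be the class of functions on $\R^d$ with $1$-Lipschitz gradient. The \emph{jet} of $h$ at $u$ is the triple $(u,h(u),\nabla h(u))$. Two triples $(u,v,g)$ and $(u',v',g')$ in $\R^d\times\R\times\R^d$ are \emph{compatible} if
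\begin{equation}\label{eq:comp}
\big|v'-v-\tfrac12\ip{g+g'}{u'-u}\big|\le\tfrac14\big(\|u'-u\|^2-\|g'-g\|^2\big).
\end{equation}

\begin{lemma}\label{lem:ext}
Let $\mathcal D$ be a finite set of pairwise compatible triples, and let $\bar g\in\R^d$. There is $h\in\mathcal H$ with the following properties.
\begin{enumerate}
\item[(a)] The jets of $h$ are pairwise compatible and include $\mathcal D$.
\item[(b)] Every jet $J$ of $h$ has two \emph{witnesses} $c',c''\in\R^d$: any triple that is compatible with all of $\mathcal D$ and with $(c,\ip{\bar g}c,\bar g)$ for $c\in\{c',c''\}$ is also compatible with $J$.
\end{enumerate}
\end{lemma}

Note that $\mathcal D$ need not be compatible with the jets of the linear function $\ip{\bar g}\cdot$.

\begin{proof}
\emph{Step 1: passing to convex functions.} To a triple $(u,v,g)$ assign the pair $(p,\ell)$, where $p=(u-g)/2$ and $\ell$ is the affine function with slope $w=(u+g)/2$ and
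\[
2\ell(p)=v-\|w\|^2+\tfrac12\|u\|^2.
\]
This is a bijection, with $u=p+w$ and $g=w-p$. Expanding the squares gives
\[
2\big(\ell'(p')-\ell(p')\big)=v'-v-\tfrac12\ip{g+g'}{u'-u}+\tfrac14\big(\|u'-u\|^2-\|g'-g\|^2\big).
\]
Hence \eqref{eq:comp} is equivalent to the two inequalities
\begin{equation}\label{eq:comp2}
\ell(p')\le\ell'(p'),\qquad\ell'(p)\le\ell(p).
\end{equation}

Call $(p,\ell)$ a \emph{contact} of a convex function $\varphi:\R^d\to\R$ if $\ell\le\varphi$ and $\ell(p)=\varphi(p)$. Any two contacts of $\varphi$ satisfy \eqref{eq:comp2}. Define
\[
h_\varphi(u)=\min_p\{2\varphi(p)+\|u-p\|^2\}-\tfrac12\|u\|^2.
\]
The minimizer is the unique $p$ with $w:=u-p\in\partial\varphi(p)$. The formula for the gradient of a Moreau envelope gives $\nabla h_\varphi(u)=2w-u=w-p$. So the jets of $h_\varphi$ correspond exactly to the contacts of $\varphi$. They are pairwise compatible, and \eqref{eq:comp} shows that $h_\varphi\in\mathcal H$. Substitution shows that the triples $(c,\ip{\bar g}c,\bar g)$, $c\in\R^d$, correspond exactly to the contacts of
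\[
B(p)=\tfrac12\|p\|^2+\ip{\bar g}p+\tfrac14\|\bar g\|^2.
\]

\emph{Step 2: the extension.} Let $(p_j,\ell_j)$, $1\le j\le k$, be the pairs corresponding to $\mathcal D$. Put
\begin{equation}\label{eq:hull}
\psi(p)=\min\Big\{\lambda_0B(q)+\sum_{j=1}^k\lambda_j\ell_j(p_j):\ \lambda_0q+\sum_{j=1}^k\lambda_jp_j=p\Big\},
\end{equation}
where $q\in\R^d$ and $(\lambda_0,\dots,\lambda_k)$ is a probability vector.

The minimum is attained. Take a minimizing sequence along which $\lambda$ converges. If $\lambda_0$ has a positive limit, then $q$ converges. If $\lambda_0\to0$, then $\lambda_0\|q\|^2$ stays bounded, so $\lambda_0q\to0$. Since $\liminf\lambda_0B(q)\ge0$, the limiting weights attain the minimum.

The function $\psi$ is the convex hull of $B$ and the points $(p_j,\ell_j(p_j))$. It is finite and convex, with $\psi\le B$ and $\psi(p_j)\le\ell_j(p_j)$. Set
\[
\varphi=\max\{\psi,\ell_1,\dots,\ell_k\},\qquad h=h_\varphi.
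\]
By \eqref{eq:comp2}, each $(p_j,\ell_j)$ is a contact of $\varphi$. This proves (a).

\emph{Step 3: the witnesses.} Let $(p,\ell)$ be a contact of $\varphi$. By the formula for the subdifferential of a maximum, $\ell$ is a convex combination of $\ell_1,\dots,\ell_k$ and one affine minorant $\ell_0$ of $\psi$. Since $\ell_0\le B$, we have $\ell_0\le\bar\ell$, where $\bar\ell$ is the tangent to $B$ with the same slope. This contact of $B$ gives the first witness. The second is given by the contact of $B$ at a point $q$ that attains \eqref{eq:hull}.

Let $(p^*,\ell^*)$ be compatible with $\mathcal D$ and with these two contacts. At $p^*$, each of $\bar\ell,\ell_1,\dots,\ell_k$ is at most $\ell^*(p^*)$. Hence $\ell(p^*)\le\ell^*(p^*)$. Moreover, $\ell^*(q)\le B(q)$ and $\ell^*(p_j)\le\ell_j(p_j)$. Averaging with the optimal weights in \eqref{eq:hull} gives $\ell^*(p)\le\psi(p)\le\varphi(p)=\ell(p)$. Both inequalities in \eqref{eq:comp2} hold, which proves (b).\qed
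\end{proof}

\section{A lower bound for alternating oracles}

Let $n=\lfloor d/2\rfloor$, and fix orthogonal subspaces $E_0,E_1\subset\R^d$ of dimension $n$. Given an integer $N\ge1$ and numbers $\beta\ge1$, $r>0$, put
\[
\eta=\frac{32\ln(24nN)}n,\qquad\rho=\frac{1-\eta}\beta,\qquad a_j=r\sqrt{1-\rho^4}\,\rho^{j-1},\qquad r_t=r\rho^t.
\]
Throughout this section we assume $\eta\le1/2$.

Consider the following game. At step $t=1,2,\dots$ we choose a unit vector $e_t\in E_{t\bmod2}$. An opponent then names a set $\mathcal C_t\subset\R^d$ of at most $3N$ points. A play defines the vectors
\[
s_i=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}a_je_j\in E_i,\qquad U_t=\sum_{k\ge0}a_{t+1+2k}\,e_{t+1+2k},\qquad G_t=\beta U_{t+1}.
\]
In particular, $s_1=U_0$ and $s_0=U_1$. For $i=t\bmod2$, the vectors $U_t\in E_{1-i}$ and $G_t\in E_i$ are the parts of $s_{1-i}$ and $\beta s_i$ that are chosen after step $t$.

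\begin{lemma}\label{lem:game}
There is a strategy that guarantees $\|(s_0,s_1)\|\le2r$ and $\|G_t\|\ge r_t/3$ for all $t$, as well as
\begin{equation}\label{eq:star}
\|s_{1-i}-c\|^2\ge\|G_t\|^2+2|\ip{G_t}c|\qquad\text{for all }t\ge1,\ c\in\mathcal C_t,\ i=t\bmod2.
\end{equation}
\end{lemma}

\begin{proof}
We always take $e_j$ orthogonal to the preceding $n$ vectors (to all preceding vectors if $j\le n$). At most $n/2$ of them lie in $E_{j\bmod2}$. So $e_j$ may be chosen on the unit sphere of a subspace of dimension at least $n/2$.

\emph{Step 1: norms.} Let $\zeta=2e^{-\eta n}/\eta$. Since $\eta\ge1/n$ and $e^{-\eta n}\le(24n)^{-32}$, we have $\zeta\le\eta/4\le1/8$. The diagonal terms of $\|U_t\|^2$ sum to $r_t^2$. A cross term vanishes unless its indices differ by more than $n$, and $2a_j\sum_{l>j+n}a_l\le\zeta a_j^2$. Therefore
\[
(1-\zeta)r_t^2\le\|U_t\|^2\le(1+\zeta)r_t^2.
\]
As $\beta r_{t+1}=(1-\eta)r_t$, this gives the first two claims. It also gives
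\begin{equation}\label{eq:margin}
\|U_t\|^2-\|G_t\|^2\ge(2\eta-\eta^2-2\zeta)r_t^2\ge\eta r_t^2.
\end{equation}

\emph{Step 2: the strategy.} For $c\in\mathcal C_t$ let $\xi=c-(s_{1-i}-U_t)$. This vector is known at the end of step $t$. If $\xi\ne0$, we create two \emph{tests}, one for each sign in
\[
U_t\pm G_t=r_t\sum_{j>t}b_je_j.
\]
The coefficients of a test are known in advance. They satisfy $\sum_jb_j^2\le2$ and $|b_j|\le(1-\eta)^{j-t-1}$. Put $\lambda=n\sqrt\eta/8$. At time $k\ge t$, give the test the weight
\[
\Big(1-\frac1n\Big)^{k-t}\exp\Big(\lambda\sum_{j=t+1}^kb_j\frac{\ip{e_j}\xi}{\|\xi\|}-\frac{\lambda^2}n\sum_{j=t+1}^kb_j^2\Big).
\]

Suppose that $e_k$ is drawn uniformly from its admissible sphere. By \eqref{eq:mgf}, the expected total weight of the existing tests is at most $1-1/n$ times its previous value. We choose an $e_k$ for which the total is at most its expectation. Then at most $6N$ new tests arrive, each of weight one. By induction, the total weight never exceeds $6nN$.

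Apply this bound to a single test at time $k=t+n$, and use $(1-1/n)^n\ge1/4$:
\[
\sum_{j=t+1}^{t+n}b_j\frac{\ip{e_j}\xi}{\|\xi\|}\le\frac{\ln(24nN)}\lambda+\frac{2\lambda}n=\frac{\sqrt\eta}2.
\]
The later terms contribute at most $\sum_{j>t+n}|b_j|\le\zeta/2\le\sqrt\eta/2$. Hence
\begin{equation}\label{eq:small}
\ip{U_t\pm G_t}\xi\le\sqrt\eta\,r_t\|\xi\|,
\end{equation}
which also holds when $\xi=0$.

\emph{Step 3: conclusion.} We have $s_{1-i}-c=U_t-\xi$. Also $\ip{G_t}c=\ip{G_t}\xi$, because $c-\xi\in E_{1-i}$. By \eqref{eq:margin} and \eqref{eq:small},
\begin{align*}
\|U_t-\xi\|^2-\|G_t\|^2\mp2\ip{G_t}\xi&=\|U_t\|^2-\|G_t\|^2+\|\xi\|^2-2\ip{U_t\pm G_t}\xi\\
&\ge(\sqrt\eta\,r_t-\|\xi\|)^2\ge0.
\end{align*}
This is \eqref{eq:star}.\qed
\end{proof}

An \emph{alternating method} is a deterministic procedure with access to two functions $h_0,h_1\in\mathcal H$. In phase $t=1,\dots,T$ it makes at most $N$ adaptive calls to $h=h_{t\bmod2}$. A call specifies $q\in\R^d$ and $\gamma\in(-1,1)$. It returns the jet of $h$ at the solution $u$ of
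\[
u+\gamma\nabla h(u)=q,
\]
which exists and is unique by the contraction principle. An ordinary first-order call has $\gamma=0$. The method remembers all answers and finally outputs $\hat s=(\hat s_0,\hat s_1)\in\R^{2d}$.

\begin{proposition}\label{prop}
For every alternating method with $T\ge1$ phases there are $h_0,h_1\in\mathcal H$ and $s=(s_0,s_1)\in E_0\times E_1$ such that
\begin{equation}\label{eq:fix}
\nabla h_1(s_0)=\beta s_1,\qquad\nabla h_0(s_1)=\beta s_0,\qquad\|s\|\le2r,
\end{equation}
and the output of the method on $h_0,h_1$ satisfies $\|\hat s-s\|\ge r\rho^T/3$.
\end{proposition}

\begin{proof}
We play the strategy of Lemma~\ref{lem:game} and keep records $\mathcal D_0,\mathcal D_1$ of the answers. Both records start empty.

At the start of phase $t$, with $i=t\bmod2$, choose $e_t$. This determines $\bar g_t=\beta s_i-G_t$, which involves only $e_1,\dots,e_t$. Apply Lemma~\ref{lem:ext} to $\mathcal D_i$ and $\bar g_t$, and answer all calls of the phase with the resulting function. Add the returned jets to $\mathcal D_i$. By part (a), the record remains pairwise compatible and consists of jets of a function in $\mathcal H$.

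Let $\mathcal C_t$ consist of the witnesses of the returned jets, at most $2N$ points. For $t=T$, add the point $\hat s_{1-i}$ as well. For $t>T$, continue the game with $\mathcal C_t=\emptyset$.

We claim that $J_i^*=(s_{1-i},0,\beta s_i)$ is compatible with all of $\mathcal D_i$. Let $t\equiv i\pmod2$ and $c\in\mathcal C_t$. Both $\bar g_t$ and $s_i$ are orthogonal to $s_{1-i}$. So condition \eqref{eq:comp} for $J_i^*$ and $(c,\ip{\bar g_t}c,\bar g_t)$ reads
\[
\tfrac12|\ip{G_t}c|\le\tfrac14\big(\|s_{1-i}-c\|^2-\|G_t\|^2\big),
\]
and this is \eqref{eq:star}. By Lemma~\ref{lem:ext}(b), if $J_i^*$ is compatible with the jets recorded in $\mathcal D_i$ before phase $t$, then it is compatible with those recorded in phase $t$. The claim follows by induction.

By Lemma~\ref{lem:ext}(a), some $h_i\in\mathcal H$ has all of $\mathcal D_i\cup\{J_i^*\}$ among its jets. These functions satisfy \eqref{eq:fix}. Each recorded jet solves the equation of its call, and that solution is unique. So on $h_0,h_1$ the deterministic method receives the recorded answers and produces the same output. Finally, \eqref{eq:star} at $t=T$ gives $\|\hat s-s\|\ge\|G_T\|\ge r\rho^T/3$.\qed
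\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:min}}

\subsection{The networks}

Take $M=3\Delta$ devices, divided into groups $V_0,V_1,V_2$ of size $\Delta$. Divide the rounds into \emph{epochs} of length $\Delta$. We need the following property:
\begin{quote}
(P) The oracle calls of $V_1$ in an epoch do not depend on the oracle answers that $V_0$ receives in the same epoch.
\end{quote}
For $\Delta=1$ it holds on the triangle, because local computation precedes communication. The Laplacian of the triangle has condition number one.

\emph{Time-varying network.} For $\chi<6$ use the triangle. Otherwise let $\Delta=\lfloor\chi/3\rfloor$. In round $j$ of each epoch use the star centered at the $j$-th device of $V_2$. Its Laplacian has condition number $M\le\chi$. After $j$ rounds, the new answers of $V_0$ can have reached only $V_0$ and the first $j$ devices of $V_2$. Indeed, by induction the center of round $j$ has not been reached when it sends its messages, so it is the only device that can be newly reached. Thus (P) holds. In both cases $\Delta\ge\chi/6$.

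\emph{Constant network.} For $\chi<16$ use the triangle. Otherwise let $\Delta=\lfloor\sqrt\chi/2\rfloor$, and use a path that visits $V_1,V_2,V_0$ in this order. Its Laplacian has condition number $\cot^2(\pi/(2M))\le(6\Delta/\pi)^2\le\chi$. The distance between $V_0$ and $V_1$ is $\Delta+1$, so (P) holds. In both cases $\Delta\ge\sqrt\chi/4$.

Now suppose that the functions of $V_2$ are known, and that for $i=0,1$ an oracle call in $V_i$ can be answered by one call to $h_i$. By (P), an epoch can be simulated by first making all the calls of $V_1$ and then all those of $V_0$. A decentralized algorithm with $K$ rounds thus becomes an alternating method with
\[
N=\Delta^2Q,\qquad T=2\lceil K/\Delta\rceil.
\]
We have $n\ge d/3$ and $24nN\le(2d\chi Q)^2$, so $\eta\le192\Lambda/d\le1/2$. Using $1-\eta\ge e^{-2\eta}$ and $\beta\le e^{\beta-1}$, we get
\begin{equation}\label{eq:rate}
\rho^T\ge\exp\left(-\Big(\beta-1+\frac{384\Lambda}d\Big)\Big(2+\frac{2K}\Delta\Big)\right).
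\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

Let $\alpha=(L-\mu)/3$ and $\omega(x,y)=\frac12\|x\|^2-\frac12\|y\|^2$. For $h_0,h_1\in\mathcal H$ define
\[
f_m(x,y)=\mu\,\omega(x,y)+\begin{cases}
\alpha\big(\omega(x,y)-h_1(x+y)\big),&m\in V_1,\\
\alpha\big(\omega(x,y)-h_0(x-y)\big),&m\in V_0,\\
0,&m\in V_2.
\end{cases}
\]
Since $\nabla h_i$ is $1$-Lipschitz, the function $\omega-h_i(x\pm y)$ is convex in $x$, concave in $y$ and $3$-smooth. So Assumptions 1 and 2 hold. An oracle call in $V_i$ takes one ordinary call to $h_i$.

In the variables $u=x+y$ and $v=x-y$ we have $2\omega=\ip uv$, and
\[
f=\frac\alpha3\big(\beta\ip uv-h_1(u)-h_0(v)\big),\qquad\beta=1+\frac{3\mu}{2\alpha}\le1+\frac{9\mu}L.
\]
Apply Proposition~\ref{prop} with this $\beta$, with $r=R/2$, and with the output $\hat s=(x^K+y^K,x^K-y^K)$. By \eqref{eq:fix}, the gradient of $f$ vanishes at $(u,v)=(s_0,s_1)$, so this point is the solution. Hence
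\[
\|z^*\|=\frac{\|s\|}{\sqrt2}\le R,\qquad\|z^K-z^*\|^2=\frac{\|\hat s-s\|^2}2\ge\frac{R^2\rho^{2T}}{72}.
\]
Insert \eqref{eq:rate} and the lower bounds on $\Delta$. Since $\beta-1+384\Lambda/d\le6$, the part of the exponent that does not involve $K$ is absorbed into $c_0$.\qed

\subsection{Proof of Theorem \ref{th:min}}

Let $\nu=\sqrt{2\mu/L}\le1/2$ and $\beta=(1+\nu)/(1-\nu)\le1+4\nu$. For $h_i\in\mathcal H$ put
\[
k_i(u)=\frac{\|u\|^2}4-\frac{h_i(u)}{2\beta},\qquad\psi_i(x)=\max_u\{\ip ux-k_i(u)\}-\frac{\|x\|^2}2.
\]
The function $k_i$ is $\frac{\beta-1}{2\beta}$-strongly convex and $\frac{\beta+1}{2\beta}$-smooth. Its conjugate is therefore $\frac{2\beta}{\beta+1}$-strongly convex and $\frac{2\beta}{\beta-1}$-smooth. So $\psi_i$ is $\nu$-strongly convex and $(1/\nu)$-smooth.

The maximizer $u$ solves $u-\nabla h_i(u)/\beta=2x$, and $\nabla\psi_i(x)=u-x$. Hence one call to $h_i$ with $\gamma=-1/\beta$ gives the value and gradient of $\psi_i$. Define
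\[
f_m(x)=L\nu\cdot\begin{cases}
\psi_1(x)-\frac\nu4\|x\|^2,&m\in V_1,\\
\psi_0(-x)-\frac\nu4\|x\|^2,&m\in V_0,\\
\frac\nu2\|x\|^2,&m\in V_2.
\end{cases}
\]
These functions are $L$-smooth and $\mu$-strongly convex, because $L\nu^2/2=\mu$. Their average is proportional to $\psi_1(x)+\psi_0(-x)$.

Apply Proposition~\ref{prop} with $r=R$ and $\hat s=(2\,\mathrm{proj}_{E_0}x^K,-2\,\mathrm{proj}_{E_1}x^K)$. Put $x^*=(s_0-s_1)/2$. By \eqref{eq:fix}, the maximizers in $\psi_1(x^*)$ and $\psi_0(-x^*)$ are $s_0$ and $s_1$, respectively. Thus
\[
\nabla\psi_1(x^*)=\nabla\psi_0(-x^*)=(s_0+s_1)/2,
\]
and $x^*$ is the minimizer. Moreover, $\|x^*\|=\|s\|/2\le R$ and $\|x^K-x^*\|\ge\|\hat s-s\|/2\ge R\rho^T/6$. We conclude by \eqref{eq:rate} as before.\qed

\section{Proof of Theorem \ref{th:lip}}

Regard the output as a query in round $T=K+1$, and assume without loss of generality that every round contains a query. Put
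\[
\theta^2=\frac{12\ln(2dQ)}d,\qquad\lambda_t=\theta\sqrt{T-t},\qquad\delta=\frac1{8T^{3/2}}.
\]
Then $T\theta^2\le1/4$.

\emph{The construction.} Let $\Pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_{t-1}$. After the queries of round $t$ are submitted, draw $v_t$ uniformly from the unit sphere of this complement. For each query $q$ of the round, let $\xi=\Pi_tq/\|\Pi_tq\|$, or $\xi=0$ if $\Pi_tq=0$. Create the affine function
\[
\ell_{t,q}(x)=\ip{v_t+(\lambda_t-\ip{v_t}\xi)\xi}x-t\delta.
\]
Its slope has norm at most $\sqrt{1+\lambda_t^2}\le3/2$, and $\ell_{t,q}(q)=\lambda_t\|\Pi_tq\|-t\delta$. Let $\varphi_t$ be the maximum of all the affine functions created so far. Answer the queries of round $t$ according to $\frac23\varphi_t$. Finally, set
\[
f=\tfrac23\varphi_T,\qquad\bar x=-\frac1{\sqrt T}\sum_{t=1}^Tv_t.
\]
The function $f$ is convex and $1$-Lipschitz, and $\|\bar x\|=1$.

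For each query $q$ of each round $t$, and for each query $q'$ of an earlier round, we require
\begin{equation}\label{eq:events}
|\ip{v_t}\xi|\le\theta,\qquad|\ip{\bar x}\xi|\le\theta,\qquad|\ip{v_t}{p-\ip p\xi\xi}|\le\theta\|p-\ip p\xi\xi\|,
\end{equation}
where $p=\Pi_tq'$. The vectors $\xi$ and $p$ are determined before $v_t$ is drawn, and $\xi$ is orthogonal to $v_1,\dots,v_{t-1}$. All the spheres lie in subspaces of dimension at least $d/2$. By \eqref{eq:mgf} and Markov's inequality, each requirement fails with probability at most $2e^{-d\theta^2/4}=2(2dQ)^{-3}$. For the middle one, \eqref{eq:mgf} is applied conditionally to $v_t,\dots,v_T$ in turn. There are at most $3(TQ)^2$ requirements and $T\le d$, so some outcome satisfies them all. Fix such an outcome.

\emph{Consistency.} Let $q'$ be a query of round $t'<t$. By \eqref{eq:events} and the Cauchy--Schwarz inequality,
\[
\ell_{t,q}(q')+t\delta=\ip{v_t}{p-\ip p\xi\xi}+\lambda_t\ip p\xi\le\sqrt{\theta^2+\lambda_t^2}\,\|p\|\le\lambda_{t'}\|\Pi_{t'}q'\|.
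\]
Hence $\ell_{t,q}(q')<\ell_{t',q'}(q')$. So $\varphi_T=\varphi_{t'}$ in a neighborhood of $q'$, and all the answers agree with $f$.

\emph{The error.} At the output, $\varphi_T\ge-T\delta=-1/(8\sqrt T)$. By \eqref{eq:events}, every affine piece at $\bar x$ is at most
\[
-\frac1{\sqrt T}+(\lambda_t+\theta)\theta\le-\frac1{\sqrt T}+2\theta^2\sqrt T\le-\frac1{2\sqrt T}.
\]
Therefore $f(x^K)-f(\bar x)\ge\frac23\cdot\frac3{8\sqrt T}=\frac1{4\sqrt T}$.\qed

\section{Proof of Theorem \ref{th:up}}

\emph{Communication.} Let $\tilde W(t)=I-W(t)/\lambda_{\max}(W(t))$. A product of $H$ consecutive matrices $\tilde W(t)$ differs from $\frac1M\mathbf1\mathbf1^\top$ by at most $(1-1/\chi)^H<1/M$ in spectral norm. All its entries are therefore positive. So information can travel from every device to every other in $H$ rounds, and all devices obtain $F$ exactly.

\emph{Extra step method.} Expanding the squares and using Assumptions 1 and 2 gives
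\begin{align*}
\|z_{k+1}-z^*\|^2&\le\|z_k-z^*\|^2-2\gamma\mu\|z_{k+1/2}-z^*\|^2-(1-\gamma^2L^2)\|z_{k+1/2}-z_k\|^2\\
&\le(1-\gamma\mu)\|z_k-z^*\|^2,
\end{align*}
since $1-\gamma^2L^2\ge2\gamma\mu$. Thus $\mathcal O(\kappa\ln(R^2/\varepsilon))$ evaluations of $F$ suffice.

\emph{Center of gravity method.} Let $\delta=\sqrt\varepsilon/\kappa$. If $\|z_k-z^*\|\ge\delta$ and $\|z-z^*\|\le\delta/\kappa$, then
\[
\ip{F(z_k)}{z-z_k}\le L\|z_k-z^*\|\,\delta/\kappa-\mu\|z_k-z^*\|^2\le0.
\]
So while all iterates are at distance at least $\delta$ from $z^*$, the sets $P_k$ contain the ball of radius $\delta/\kappa$ around $z^*$. By Gr\"unbaum's theorem \cite{Grun}, a cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume. Hence one of the first $\lceil5d\ln(2\kappa R/\delta)\rceil$ iterates is within $\delta$ of $z^*$. The output $z$ then satisfies $\mu\|z-z^*\|\le\|F(z)\|\le L\delta$, that is, $\|z-z^*\|^2\le\varepsilon$.

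Multiplying the number of evaluations by $H$ completes the proof.\qed

\end{document}
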